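# Computing Generic (Coupled) Decompositions in Multilinear Rank-$(L_{r,n},L_{r,n},1)$ Terms by Linear Lifting: Large Blocks and the Uniqueness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algebraic guarantees for decomposing an $I\times J\times K$ tensor into $R$ multilinear rank-$(L,L,1)$ terms either require the total rank $RL$ to be at most about $\max(I,J)$, or come at a cost that is exponential in $L$. We analyze a lifting that is linear in the data and reduces the problem to linear systems and one eigenvalue decomposition. For generic factors and every fixed $\rho\ge1$, it runs in polynomial time when $RL\le\rho I$, $R\le K$, $L<I$, and $L+\lceil3\rho\rceil\le J$. The size of the blocks is unbounded, and their ranks may be unequal and unknown. If $I$ and $J$ exceed about $4L$, then $K$ may even be smaller than $R$ by a fraction that depends only on $\rho$. For coupled tensors with $R\le K$ and equal ranks $L_n$ within each tensor, the method generically reaches $R=\sum_n(I_n-L_n)(J_n-L_n)$, within one term of the limit of uniqueness. It reaches any fixed fraction $1-\varepsilon$ of this bound in polynomial time if the number of tensors, the ranks, and the ratios of the $I_n$ are bounded. All results concern exact data and exact arithmetic.

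**Key words.** coupled decompositions, block term decomposition, overcomplete decomposition, eigenvalue decomposition, MinRank

**AMS subject classifications.** 15A69, 15A23, 14M12, 68W30

## 1. Introduction

Sørensen, Domanov, and De Lathauwer [14] showed that single and coupled block term decompositions (BTDs) can be computed by linear algebra when the common factor matrix has full column rank. Their simultaneous diagonalization (SD) method extends [6] and detects rank $L$ through minors of order $L+1$. It has two limitations. First, it solves a linear system in $\binom{R+L}{L+1}$ unknowns, which rules out large blocks. Second, it needs about as many minors as unknowns, so that it stops well before the decomposition ceases to be unique. In this paper we address both.

The later results for one generic $I\times J\times K$ tensor are as follows. If $R\le K$, then uniqueness holds for $R\le(I-L)(J-L)$ [9]. Johnston, Lovitz, and Vijayaraghavan [10] proved that the method of minors succeeds up to about $IJ/((L+1)!)^2$ terms, in time $(IJ)^{O(L)}$. For $L=1$ this was improved to about $IJ/2$ in [5]. For $L=1$ the range $(1-\varepsilon)IJ$ has been reached in polynomial time under a conjecture [15], and for the different task of certifying that a subspace contains no rank-1 matrix [8]. The methods whose cost is polynomial in $L$ [7, 9, 11] have generic guarantees only if $\max(I,J)>(R-1)L$. Koszul flattenings decompose $n\times n\times n$ tensors into as many as $(2-\varepsilon)n$ generic rank-1 terms [12], but the collinear columns of a BTD are not generic.

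We prove three results for generic factors.

1. **Large blocks** (Corollary 4.7). Let $L$ be the largest block rank and $\rho\ge1$. If $RL\le\rho I$, $R\le K$, $L<I$, and $L+\lceil3\rho\rceil\le J$, then the BTD can be computed in time $(IJK)^{O(1)}(L+1)^{O(\rho)}$. The exponent depends on the overcompleteness $\rho$ and no longer on the block size.

2. **No factor matrix of full column rank** (Theorem 5.1). Put $d=\lceil8\rho\rceil$. If $RL\le\rho I$, $I\ge4L$, and $J\ge4L+d-1$, then the same time bound holds for $K\ge(1-4^{-d-1})R$.

3. **The uniqueness bound** (Theorem 4.6 and Corollary 4.8). Coupled BTDs with $R\le K$ can be computed up to $R=\sum_n(I_n-L_n)(J_n-L_n)$. The time is polynomial up to a fraction $1-\varepsilon$ of this bound, if the number of tensors, the ranks, and the ratios of the $I_n$ are bounded. Coupled tensors with unequal ranks must satisfy the side condition (4.3).

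The lifting has antecedents in the MinRank problem of cryptography. For one tensor, its first level is the transpose of the Support Minors system of Bardet et al. [1], and its higher levels correspond to the higher Plücker degrees in [2]. A polynomial cost at bounded overcompleteness was predicted heuristically for MinRank in [16, 1]. Rigorous counts for generic unstructured matrices are given in [2, 4]; in our range of parameters the formula of [2] depends on a Fröberg-type conjecture. The level $k=I-L$, on which our proof is built, corresponds to the Ulrich ideals of determinantal rings found in [3].

Our main technical contribution is Theorem 4.3, which determines the range of the lifting in the presence of many low-rank terms, with unequal ranks and with coupling. A second one is the descent in section 5.

Section 2 defines the model. Section 3 presents the algorithm, and section 4 proves its working conditions. Section 5 treats the case $K<R$. Examples and a conclusion follow in sections 6 and 7.

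### 1.1. Notation

We work over $\mathbb C$. The symbols $\circ$, $\otimes$, and $\wedge$ denote the outer, tensor, and exterior product, and $\mathbf e_j$ is a standard basis vector.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the entries of the factors. It then also holds for almost all real factors.

*Time* counts exact arithmetic operations and zero tests. As in [10], an algorithm may draw random constants and compute eigenvalue decompositions (EVDs) of matrices of polynomial size.

## 2. Coupled BTD

We are given tensors $\mathcal X^{(n)}\in\mathbb C^{I_n\times J_n\times K}$, $1\le n\le N$, of the form

$$
\mathcal X^{(n)}=\sum_{r=1}^R\mathbf M_r^{(n)}\circ\mathbf c_r,\qquad
\mathbf M_r^{(n)}=\mathbf A^{(r,n)}\mathbf B^{(r,n)T},\tag{2.1}
$$

where $\mathbf A^{(r,n)}$ and $\mathbf B^{(r,n)}$ have full column rank $L_{r,n}\ge1$. The common factor matrix is $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$. For $N=1$ we drop the index $n$. We call (2.1) *unique* if every decomposition in at most $R$ terms, with ranks at most $L_{r,n}$, consists of the same terms.

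We write $\mathbf M_r=(\mathbf M_r^{(1)},\dots,\mathbf M_r^{(N)})$ and $\mathbf M(\mathbf x)=\sum_rx_r\mathbf M_r$. The tuple formed by the $\kappa$th frontal slices is

$$
\mathbf X_\kappa=\sum_rc_{\kappa r}\mathbf M_r.\tag{2.2}
$$

The method has three positive integer parameters per tensor: a rank bound $L_n\ge\max_rL_{r,n}$, a nullity $d_n\le J_n-L_n$, and a level $k_n$. Only the first $L_n+d_n$ columns of each slice are lifted. In the construction and analysis of the lifting we therefore take

$$J_n=L_n+d_n.$$

If $J_n$ is larger, then all conditions, including full column rank, refer to the first $L_n+d_n$ rows of $\mathbf B^{(r,n)}$.

## 3. Lifting method for coupled BTD

### 3.1. The lifting

Let $\mathbf Z=(\mathbf Z^{(1)},\dots,\mathbf Z^{(N)})$ range over the tuples of $J_n\times d_n$ matrices of full column rank. For a tuple $\mathbf M$ we write $\mathbf{MZ}=0$ if $\mathbf M^{(n)}\mathbf Z^{(n)}=0$ for all $n$. Such a $\mathbf Z$ exists exactly when every $\mathbf M^{(n)}$ has rank at most $L_n$.

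Let $V$ be the space of polynomials in $\mathbf Z$ spanned by the products that contain $k_n$ maximal minors of $\mathbf Z^{(n)}$ for each $n$. Put

$$
W_n=\{\mathbf w\in V^{J_n}:\ \mathbf w(\mathbf Z)\in\operatorname{range}\mathbf Z^{(n)}\text{ for all }\mathbf Z\}.
$$

The *lifting* of $\mathbf M$ is the linear map

$$
\Psi(\mathbf M):\bigoplus_nW_n^{I_n}\to V,\qquad
(\mathbf w_{n,i})\mapsto\sum_{n,i}\mathbf M^{(n)}(i,:)\,\mathbf w_{n,i}.\tag{3.1}
$$

It depends linearly on $\mathbf M$. We denote its range by $U(\mathbf M)$ and set $U_r=U(\mathbf M_r)$.

**Dimensions.** Let $G$ be the product of the Grassmannians of $d_n$-dimensional subspaces of $\mathbb C^{J_n}$. Let $\mathsf S_n$ be the vector bundle on $G$ with fiber $\operatorname{range}\mathbf Z^{(n)}$, and let $\mathsf L=\bigotimes_n(\det\mathsf S_n^*)^{k_n}$.

By the Borel–Weil theorem [17, Chap. 4], $V=H^0(G,\mathsf L)$ and $W_n=H^0(G,\mathsf S_n\otimes\mathsf L)$, and these are irreducible representations of $\prod_nGL(J_n)$. In the $n$th factor their Young diagrams are a $d_n\times k_n$ rectangle and that rectangle without its corner. The hook-content formula gives

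$$
\mu:=\dim V=\prod_n\prod_{i=1}^{L_n}\prod_{j=1}^{d_n}\frac{k_n+i+j-1}{i+j-1}
\le\prod_n\binom{L_n+d_n}{d_n}^{k_n},\qquad
\dim W_n=\frac{k_nd_n}{k_n+L_n}\,\mu.\tag{3.2}
$$

Thus $\Psi(\mathbf M)$ is a $\mu\times\mu R_*$ matrix, where $R_*=\sum_nI_nk_nd_n/(k_n+L_n)$.

**Entries.** For a tuple $\mathbf P$ of the same shape as $\mathbf Z$, define

$$
\mathbf w_{n,\mathbf P}(\mathbf Z)=\prod_m\det(\mathbf P^{(m)T}\mathbf Z^{(m)})^{k_m}\cdot
\mathbf Z^{(n)}(\mathbf P^{(n)T}\mathbf Z^{(n)})^{-1}\mathbf e_1.\tag{3.3}
$$

By Cramer's rule and the Binet–Cauchy formula, these vectors belong to $W_n$. Their span is invariant under $\prod_nGL(J_n)$, so it equals $W_n$.

Hence $\dim W_n$ random tuples $\mathbf P$ yield a basis of $W_n$, and evaluation at $\mu$ random tuples $\mathbf Z$ yields coordinates on $V$. The entries of $\Psi(\mathbf M)$ are then the numbers $\mathbf M^{(n)}(i,:)\mathbf w_{n,\mathbf P}(\mathbf Z)$.

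**Lemma 3.1.** *All elements of $U(\mathbf M)$ vanish at $\mathbf Z$ if and only if $\mathbf{MZ}=0$. The dimension of $U(\mathbf M)$ depends only on the ranks of the $\mathbf M^{(n)}$.*

*Proof.* For fixed $\mathbf Z$, the vectors (3.3) span $\operatorname{range}\mathbf Z^{(n)}$. This gives the first statement. For the second, $U(\mathbf M)$ depends only on the row spaces of the $\mathbf M^{(n)}$, and $GL(J_n)$ acts transitively on the subspaces of a given dimension. ∎

### 3.2. Lifting procedure and uniqueness

Let $\boldsymbol\Psi$ be the matrix obtained by stacking $\Psi(\mathbf M_1),\dots,\Psi(\mathbf M_R)$. Its range always lies in $U_1\times\dots\times U_R$. Our working conditions are

$$
\operatorname{range}\boldsymbol\Psi=U_1\times\dots\times U_R,\tag{3.4}
$$

$$
\text{for all }r\ne s\text{ there is an }n\text{ with }\operatorname{range}\mathbf B^{(r,n)}\not\subseteq\operatorname{range}\mathbf B^{(s,n)}.\tag{3.5}
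$$

Condition (3.4) says that the row spaces of the lifted terms are independent. In other words, the lifting turns (2.1) into a single BTD with the same $\mathbf C$ and with a block factor matrix of full column rank.

> **Algorithm 1.** Lifting procedure for coupled BTD, assuming (3.4), (3.5), and full column rank of $\mathbf C$.
>
> **Input:** $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ and the parameters $L_n,d_n,k_n$.
>
> **Step 1: Separate the terms.**
> - Select a maximal independent set of slice tuples and relabel it $\mathbf X_1,\dots,\mathbf X_R$.
> - Compute the range $\mathcal R\subseteq\mathbb C^R\otimes V$ of the stack of $\Psi(\mathbf X_1),\dots,\Psi(\mathbf X_R)$.
> - Solve the linear system $(\mathbf H\otimes\mathbf I)\mathcal R\subseteq\mathcal R$ for $\mathbf H\in\mathbb C^{R\times R}$.
> - Let $\widetilde{\mathbf C}$ be the matrix of eigenvectors of a random solution $\mathbf H$.
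>
> **Step 2: Compute the factors.**
> - Set $\mathbf M_r=\sum_{\kappa\le R}(\widetilde{\mathbf C}^{-1})_{r\kappa}\mathbf X_\kappa$, using all columns of the slices.
> - Factor each $\mathbf M_r^{(n)}$, and solve (2.2) for $\mathbf C$.
>
> **Output:** $R$, $\{L_{r,n}\}$, $\{\mathbf A^{(r,n)}\}$, $\{\mathbf B^{(r,n)}\}$, and $\mathbf C$.

The stacked matrix has size $R\mu\times R_*\mu$, and the system for $\mathbf H$ has $R^2$ unknowns. The running time is therefore polynomial in $\mu$ and the size of the data.

**Proposition 3.2.** *If $\mathbf C$ has full column rank and (3.4)–(3.5) hold, then (2.1) is unique and Algorithm 1 computes it with probability one.*

*Proof.* Since $U_r\ne0$, condition (3.4) implies that the $\mathbf M_r$ are independent. Step 1 therefore selects $R$ slices, and we may assume that $\mathbf C$ is square and nonsingular. By linearity,

$$
\mathcal R=(\mathbf C\otimes\mathbf I)\operatorname{range}\boldsymbol\Psi=\bigoplus_r\mathbf c_r\otimes U_r.
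$$

Write $\mathbf{Hc}_r=\sum_sh_{sr}\mathbf c_s$. Then $\mathbf H\otimes\mathbf I$ preserves $\mathcal R$ if and only if $h_{sr}U_r\subseteq U_s$ for all $r,s$.

Suppose that $U_r\subseteq U_s$. By Lemma 3.1, $\mathbf M_s\mathbf Z=0$ implies $\mathbf M_r\mathbf Z=0$. Every vector of $\ker\mathbf M_s^{(n)}$ lies in $\operatorname{range}\mathbf Z^{(n)}$ for some such $\mathbf Z$. Hence $\ker\mathbf M_s^{(n)}\subseteq\ker\mathbf M_r^{(n)}$ for all $n$, and (3.5) gives $r=s$. The solutions $\mathbf H$ are thus the matrices $\mathbf{CDC}^{-1}$ with $\mathbf D$ diagonal, which proves correctness.

*Uniqueness.* Any competing decomposition has exactly $R$ terms, and its matrix tuples form a basis $\mathbf M(\mathbf x_1),\dots,\mathbf M(\mathbf x_R)$ of the span of the $\mathbf M_r$. Let $\mathbf x$ be one of these coefficient vectors.

If $\mathbf M(\mathbf x)\mathbf Z=0$, then $\sum_rx_rf_r(\mathbf Z)=0$ for every $(f_r)\in\operatorname{range}\boldsymbol\Psi$. By (3.4) and Lemma 3.1, $\mathbf M_r\mathbf Z=0$ whenever $x_r\ne0$. As above, the row spaces of $\mathbf M(\mathbf x)$ then contain those of $\mathbf M_r$. Consequently,

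$$\sum_n\operatorname{rank}\mathbf M^{(n)}(\mathbf x)\ge\sum_nL_{r,n}\quad\text{if }x_r\ne0.$$

By (3.5) the inequality is strict if $\mathbf x$ has a second nonzero entry. Restoring the columns that were not lifted can only increase the left-hand side.

The nonsingular matrix $[\mathbf x_1,\dots,\mathbf x_R]$ has a zero-free diagonal after a column permutation. Summing along that diagonal, we find that the competing decomposition has a larger total rank unless every $\mathbf x_r$ has only one nonzero entry. ∎

## 4. Working conditions and complexity

We first prove (3.4) for tensors with at most $k_n+L_n$ rows. Taller tensors are then handled by dividing their rows into blocks of this size.

### 4.1. Auxiliary results

We use the following standard facts; see [17, Chap. 4] for (F1) and [13, Apps. A and B] for the others.

**(F1)** (Bott.) Let $\mathsf S$ be the tautological bundle on the Grassmannian of $d$-planes in $\mathbb C^{L+d}$. The Schur bundle $S_\gamma\mathsf S^*$, with $\gamma_1\ge\dots\ge\gamma_d$, has cohomology only in degree zero if $\gamma_d\ge0$. It has no cohomology if $-L\le\gamma_d\le-1$.

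**(F2)** Let $\mathsf F$ be a bundle of rank $f$ on $G$, and let $\pi:\mathbb P\to G$ be the bundle of lines in $\mathsf F^*$. For every bundle $\mathsf D$ on $G$,

$$
H^p(\mathbb P,\pi^*\mathsf D(t))=
\begin{cases}
H^p(G,\mathsf D\otimes\operatorname{Sym}^t\mathsf F),&t\ge0,\\
0,&-f<t<0,\\
H^{p-f+1}(G,\mathsf D\otimes\det\mathsf F^*\otimes\operatorname{Sym}^{-t-f}\mathsf F^*),&t\le-f.
\end{cases}
$$

**(F3)** A map from a bundle $\mathsf F$ to a rank-2 bundle $\mathsf Q$ defines an Eagon–Northcott complex. Its terms are $\mathcal O$ in degree zero and $\Lambda^{i+1}\mathsf F\otimes(\operatorname{Sym}^{i-1}\mathsf Q\otimes\det\mathsf Q)^*$ in degree $i\ge1$. Its first differential is given by the $2\times2$ minors, and it is exact wherever the map is surjective. Likewise, the Koszul complex of a map to $\mathcal O$ is exact wherever that map is nonzero.

**(F4)** If $0\to\mathsf T_m\to\dots\to\mathsf T_0\to0$ is an exact complex of sheaves and $H^{h-1}(\mathsf T_h)=0$ for all $h\ge2$, then $H^0(\mathsf T_1)\to H^0(\mathsf T_0)$ is surjective.

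Call a bundle on $G$ *polynomial* if it is a direct summand of a direct sum of tensor products of copies of the $\mathsf S_n^*$. The empty product is allowed.

**Lemma 4.1.** *Let $\mathsf E=\bigoplus_n\mathsf S_n^{\oplus e_n}$ with $e_n\le k_n+L_n$, and let $\mathsf D$ be polynomial. Then $H^p(G,\Lambda^j\mathsf E\otimes\mathsf D\otimes\mathsf L)=0$ for all $p>0$ and $j\ge0$.*

*Proof.* By the Künneth formula we may take $N=1$. The bundle $\Lambda^j\mathsf E$ is a sum of tensor products of $e$ bundles of the form $\Lambda^a\mathsf S=\Lambda^{d-a}\mathsf S^*\otimes\det\mathsf S$. Hence the bundle in question is a polynomial bundle tensored with $(\det\mathsf S^*)^{k-e}$. It is a sum of Schur bundles with $\gamma_d\ge k-e\ge-L$, and (F1) applies. ∎

From now on put

$$\mathsf E=\bigoplus_n\mathsf S_n^{\oplus I_n},\qquad\mathsf F_r=\bigoplus_n\mathsf S_n^{\oplus L_{r,n}}.$$

We view their elements as tuples of matrices $\mathbf W_n$ with columns in $\operatorname{range}\mathbf Z^{(n)}$. Define

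$$
\alpha_r:\mathsf E\to\mathsf F_r,\ (\mathbf W_n)\mapsto(\mathbf W_n\mathbf A^{(r,n)}),\qquad
\beta_r:\mathsf F_r\to\mathcal O,\ (\mathbf W_n)\mapsto\sum_n\operatorname{tr}(\mathbf B^{(r,n)T}\mathbf W_n).
$$

Then $\Psi(\mathbf M_r)$ is the map that $\beta_r\alpha_r$ induces on $H^0(\mathsf E\otimes\mathsf L)$. Since $\alpha_r$ has a right inverse, $U_r=\beta_rH^0(\mathsf F_r\otimes\mathsf L)$.

**Lemma 4.2.** *If $L_{r,n}=L_n$ for all $n$, then $\dim U_r=\mu-1$.*

*Proof.* The map $\beta_r$ vanishes at one point of $G$, namely the tuple of kernels of $\mathbf M_r$. Its components are local coordinates at that point. Its Koszul complex therefore resolves the ideal sheaf of the point. Tensor this resolution with $\mathsf L$. By Lemma 4.1 and (F4), $U_r$ consists of all elements of $V$ that vanish at the point. ∎

### 4.2. Deterministic conditions

For a tuple $\mathbf Z$ let $S=S(\mathbf Z)=\{r:\mathbf M_r\mathbf Z=0\}$. Consider the linear system

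$$
\sum_{r\notin S}x_r\mathbf M_r^{(n)}\mathbf Z^{(n)}+\sum_{r\in S}\mathbf A^{(r,n)}\mathbf Y^{(r,n)}=0,\qquad1\le n\le N,\tag{4.1}
$$

in the scalars $x_r$ and the $L_{r,n}\times d_n$ matrices $\mathbf Y^{(r,n)}$.

**Theorem 4.3.** *Let $I_n\le k_n+L_n$ for all $n$. If (4.1) has only the zero solution for every $\mathbf Z$, then (3.4) holds.*

*Proof.* Let $\mathsf F=\bigoplus_r\mathsf F_r$, let $f$ be its rank, and let $\mathbb P$ be as in (F2). We omit $\pi^*$ from the notation. A point of $\mathbb P$ consists of a point of $G$, represented by $\mathbf Z$, and a nonzero covector $y=(y_r)$ up to scale. We identify $y_r$ with a tuple of $L_{r,n}\times d_n$ matrices $\mathbf Y^{(r,n)}$. In these coordinates

$$\beta_r=(\mathbf B^{(r,n)T}\mathbf Z^{(n)})_n,\qquad y_r\alpha_r=(\mathbf A^{(r,n)}\mathbf Y^{(r,n)})_n.$$

*Step 1: An exact complex.* Let $\mathsf K$ be the Koszul complex of $\sum_ry_r\alpha_r:\mathsf E(-1)\to\mathcal O$. Let $\mathsf N^r$ be the Eagon–Northcott complex of $(\beta_r,y_r):\mathsf F_r\to\mathcal O\oplus\mathcal O(1)$. Their terms are

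$$
\mathsf K_j=(\Lambda^j\mathsf E)(-j),\qquad\mathsf N_0^r=\mathcal O,\qquad
\mathsf N_i^r=\bigoplus_{b=1}^i(\Lambda^{i+1}\mathsf F_r)(-b)\quad(i\ge1).
$$

Near every point of $\mathbb P$ at least one of these complexes is exact. Otherwise, by (F3), there would be a point where $\sum_ry_r\alpha_r=0$ and each pair $\beta_r,y_r$ is dependent. For $r\notin S$ we have $\beta_r\ne0$, so $y_r=x_r\beta_r$ for some $x_r$. This gives a nonzero solution of (4.1).

A bounded exact complex of bundles is locally contractible. It follows that

$$
\mathsf T=\mathsf K\otimes\mathsf N^1\otimes\dots\otimes\mathsf N^R\otimes\mathsf L(1)
$$

is exact everywhere.

*Step 2: Vanishing.* Let $h\ge2$. The term $\mathsf T_h$ is a sum of bundles $(\mathsf D\otimes\mathsf L)(t)$, where

$$
\mathsf D=\Lambda^j\mathsf E\otimes\bigotimes_{r\in Q}\Lambda^{i_r+1}\mathsf F_r,\qquad
h=j+\sum_{r\in Q}i_r,\qquad t=1-j-\sum_{r\in Q}b_r,
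$$

for some $Q\subseteq\{1,\dots,R\}$ and $1\le b_r\le i_r$. In particular $1-h\le t\le0$. We use (F2) to show that $H^{h-1}$ vanishes for each of them.

- If $t=0$, then $j=0$ and $Q=\{r\}$ for some $r$. The group is $H^{h-1}(G,\Lambda^{h+1}\mathsf F_r\otimes\mathsf L)$, which is zero by Lemma 4.1.
- If $-f<t<0$, then all cohomology vanishes.
- If $t\le-f$, then $h\ge f+1$. The group is
$$H^{h-f}(G,\mathsf D\otimes\det\mathsf F^*\otimes\operatorname{Sym}^{-t-f}\mathsf F^*\otimes\mathsf L).$$
We have $\det\mathsf F^*=\bigotimes_r\det\mathsf F_r^*$, and $\Lambda^{i_r+1}\mathsf F_r\otimes\det\mathsf F_r^*$ is an exterior power of $\mathsf F_r^*$. So the bundle is $\Lambda^j\mathsf E\otimes\mathsf L$ tensored with a polynomial bundle, and Lemma 4.1 applies again.

*Step 3: Conclusion.* By (F4) and (F2), the map

$$
H^0(\mathsf E\otimes\mathsf L)\oplus\bigoplus_rH^0(\Lambda^2\mathsf F_r\otimes\mathsf L)\longrightarrow\bigoplus_rH^0(\mathsf F_r\otimes\mathsf L)\tag{4.2}
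$$

is surjective. On the first summand it equals $(\alpha_1,\dots,\alpha_R)$. On the others it is induced, up to sign, by $u\wedge v\mapsto\beta_r(u)v-\beta_r(v)u$, whose image is annihilated by $\beta_r$.

Compose (4.2) with $\bigoplus_r\beta_r$. The composite has range $U_1\times\dots\times U_R$. It equals $\boldsymbol\Psi$ on the first summand and vanishes on the others. This is (3.4). ∎

For equal ranks, Theorem 4.3 describes exactly what the level $k_n=I_n-L_n$ can compute. Call (2.1) *regular* if, for every $r$, no combination $\sum_{s\ne r}x_s\mathbf M_s$ with $\mathbf x\ne0$ is tangent at $\mathbf M_r$ to the manifold of tuples of the same ranks. When $\mathbf C$ has full column rank, this means that the Jacobian of the model is injective apart from the trivial indeterminacies.

**Corollary 4.4.** *Let $\mathbf C$ have full column rank, let $L_{r,n}=L_n<\min(I_n,J_n)$, and take $k_n=I_n-L_n$ and $d_n=J_n-L_n$. Then (3.4)–(3.5) hold if and only if (2.1) is unique and regular.*

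*Proof.* Let $\mathbf Z_r$ be a tuple of bases of the kernels of $\mathbf M_r$. A tuple $\mathbf M$ is tangent at $\mathbf M_r$ exactly when $\operatorname{range}(\mathbf M^{(n)}\mathbf Z_r^{(n)})\subseteq\operatorname{range}\mathbf A^{(r,n)}$ for all $n$.

Assume uniqueness and regularity. Regularity makes the $\mathbf M_r$ independent. If $\mathbf x$ has two or more nonzero entries, then $\mathbf M(\mathbf x)\mathbf Z=0$ is impossible, since $\mathbf M(\mathbf x)$ could replace one of the $\mathbf M_r$ in a second decomposition. This gives (3.5) and $|S(\mathbf Z)|\le1$, and it excludes nonzero solutions of (4.1) with $S=\emptyset$. Regularity excludes those with $S=\{r\}$. Theorem 4.3 now gives (3.4).

Conversely, assume (3.4)–(3.5). Uniqueness is Proposition 3.2. Let $\mathbf M(\mathbf x)$, with $x_r=0$, be tangent at $\mathbf M_r$. Then there is a path $\mathbf Z(\tau)=\mathbf Z_r+\tau\dot{\mathbf Z}$ with $(\mathbf M_r+\tau\mathbf M(\mathbf x))\mathbf Z(\tau)=O(\tau^2)$. By (3.1), every $(f_s)\in\operatorname{range}\boldsymbol\Psi$ satisfies

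$$f_r(\mathbf Z(\tau))+\tau\sum_sx_sf_s(\mathbf Z(\tau))=O(\tau^2).$$

Fix $s\ne r$. By (3.4), (3.5), and Lemma 3.1, we can take $f_s(\mathbf Z_r)\ne0$ and all other components zero. Hence $x_s=0$. ∎

### 4.3. Generic conditions

Let $\lambda=\max_{r,n}\lfloor L_n/L_{r,n}\rfloor$. We assume that

$$
N=1\qquad\text{or}\qquad k_nd_n\ge\lambda\ \text{ for all }n.\tag{4.3}
$$

This is automatic if $L_{r,n}>L_n/2$ for all $r$ and $n$.

**Lemma 4.5.** *Let $I_n=k_n+L_n$, let $R\le\sum_nk_nd_n$, and assume (4.3). For almost all factors, (4.1) has only the zero solution for every $\mathbf Z$.*

*Proof.* For a set $T$ of terms, let $\mathbf A^{(T,n)}$ and $\mathbf B^{(T,n)}$ be the concatenated factors. We may assume that all these matrices have maximal rank.

Suppose that (4.1) has a nonzero solution. Put

$$T=\{r\notin S:x_r\ne0\},\qquad s_n=\sum_{r\in S}L_{r,n},\qquad t_n=\sum_{r\in T}L_{r,n},\qquad\mathcal N=\{n:s_n+t_n>L_n\}.$$

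From $\mathbf B^{(S,n)T}\mathbf Z^{(n)}=0$ we obtain $s_n\le L_n$. So $\mathbf A^{(S,n)}$ has full column rank, and $T\ne\emptyset$. For some $n$, equation (4.1) is a nontrivial dependence among the columns of $\mathbf A^{(S\cup T,n)}$. For that $n$ we have $s_n+t_n>I_n$, so $\mathcal N\ne\emptyset$. Moreover,

$$
|T|\le\sum_{n\in\mathcal N}k_nd_n.\tag{4.4}
$$

Indeed, this follows from the bound on $R$ if $\mathcal N$ contains every $n$. Otherwise $t_n\le L_n$ for some $n$, so $|T|\le\lambda$, and (4.3) applies.

We claim that $s_n+t_n\ge J_n$ for every $n\in\mathcal N$. If not, then $\mathbf B^{(S\cup T,n)}$ has full column rank. The map

$$\sum_{r\in T}x_r\mathbf M_r^{(n)}:\ \ker\mathbf B^{(S,n)T}\longrightarrow\mathbb C^{I_n}/\operatorname{range}\mathbf A^{(S,n)}$$

then has rank $\min(I_n,s_n+t_n)-s_n>L_n-s_n$. But it annihilates $\operatorname{range}\mathbf Z^{(n)}$, so its rank is at most $J_n-s_n-d_n=L_n-s_n$. This proves the claim. It follows that $\mathbf B^{(T,n)T}$ is injective on $\ker\mathbf B^{(S,n)T}$ for $n\in\mathcal N$.

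Now fix $S$ and $T$ with these properties, and fix all factors except the $\mathbf A^{(T,n)}$. The vector $(x_r)_{r\in T}$ up to scale, together with the subspaces $\operatorname{range}\mathbf Z^{(n)}\subseteq\ker\mathbf B^{(S,n)T}$ for $n\in\mathcal N$, ranges over a variety of dimension

$$|T|-1+\sum_{n\in\mathcal N}(L_n-s_n)d_n.$$

At each of its points, $\mathbf B^{(T,n)T}\mathbf Z^{(n)}$ has rank $d_n$. Equations (4.1) for $n\in\mathcal N$, taken modulo $\operatorname{range}\mathbf A^{(S,n)}$, therefore impose $\sum_{n\in\mathcal N}(I_n-s_n)d_n$ independent linear conditions on the $\mathbf A^{(T,n)}$.

By (4.4), the number of conditions exceeds the dimension of the variety. The matrices $\mathbf A^{(T,n)}$ that admit a solution thus form a null set. Fubini's theorem and a union over the finitely many pairs $(S,T)$ complete the proof. ∎

**Theorem 4.6.** *Let $1\le L_{r,n}\le L_n$ and $L_n+d_n\le J_n$, and assume (4.3). If*

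$$
R\le q\sum_{n=1}^Nk_nd_n,\qquad q=\min_n\Big\lfloor\frac{I_n}{k_n+L_n}\Big\rfloor,\tag{4.5}
$$

*then (3.4)–(3.5) hold for generic $\mathbf A^{(r,n)}$ and $\mathbf B^{(r,n)}$. Hence, for every $\mathbf C$ of full column rank, (2.1) is unique and Algorithm 1 computes it.*

*If all $L_{r,n}=L_n$, all $I_n=q(k_n+L_n)$, and $\mu>R_*+1$, then (4.5) is also necessary for (3.4).*

*Proof.* Condition (3.5) holds generically because $1\le L_{r,n}<L_n+d_n$. By Lemma 3.1, condition (3.4) says that $\boldsymbol\Psi$ attains the constant upper bound $\sum_r\dim U_r$ on its rank. The entries of $\boldsymbol\Psi$ are polynomials in the factors, so one example suffices.

Divide the terms into $q$ groups of size at most $\sum_nk_nd_n$. In the $n$th tensor choose $q$ disjoint sets of $k_n+L_n$ rows, one for each group. Let $\mathbf A^{(r,n)}$ vanish outside the rows of its group, and within each group choose factors as in Lemma 4.5.

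After a permutation of rows and columns and removal of zero columns, $\boldsymbol\Psi$ is block diagonal with one block per group. Theorem 4.3 applies to each block, and (3.4) follows.

For necessity, (3.4) and Lemma 4.2 give $R(\mu-1)\le\mu R_*$. Hence $R<R_*+1$, and under the stated assumptions $R_*$ is the integer $q\sum_nk_nd_n$. ∎

### 4.4. Polynomial time

Taking $k=1$ and a bounded nullity $d$ makes $\mu$ polynomial in $L$.

**Corollary 4.7.** *Let $N=1$, $\rho\ge1$, and $L=\max_rL_r$. Suppose that*

$$RL\le\rho I,\qquad R\le K,\qquad L<I,\qquad L+\lceil3\rho\rceil\le J.$$

*Then a generic BTD is unique and can be computed in time $(IJK)^{O(1)}(L+1)^{O(\rho)}$. The algorithm needs $L$ and $\rho$, but not the individual ranks.*

*Proof.* Take $k=1$ and $d=\lceil3\rho\rceil$. We have $q\ge1$ and $I\le q(L+1)+L\le3qL$. Thus $R\le\rho I/L\le qd$, which is (4.5). Finally, $\mu=\binom{L+d}{d}\le(L+1)^d$. ∎

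At the other extreme we use all columns. Let $L_n=\max_rL_{r,n}<\min(I_n,J_n)$, and put

$$R_{\rm u}=\sum_n(I_n-L_n)(J_n-L_n).$$

This is the codimension of the variety of tuples with ranks at most $L_n$. Every subspace of dimension at least $R_{\rm u}+2$ contains infinitely many pairwise nonproportional tuples of that kind. For equal ranks, uniqueness therefore fails when $R\ge R_{\rm u}+2$.

**Corollary 4.8.** *Let $R\le K$. If $N>1$, assume that $(I_n-L_n)(J_n-L_n)\ge\lambda$ for all $n$.*

(i) *If $R\le R_{\rm u}$, then a generic coupled BTD is unique and Algorithm 1 computes it.*

(ii) *Let $0<\varepsilon\le1/2$, $L=\max_nL_n$, and $\max_nI_n\le\theta\min_nI_n$. If $R\le(1-\varepsilon)R_{\rm u}$, then Algorithm 1 does so with $\mu\le(J_1\cdots J_N)^{O(\theta L^2/\varepsilon)}$. The time is polynomial for fixed $N,L,\theta,\varepsilon$.*

*Proof.* Take $d_n=J_n-L_n$. For (i), apply Theorem 4.6 with $k_n=I_n-L_n$.

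For (ii), put

$$t=\lceil(L+1)/\varepsilon\rceil,\qquad p=\max\big(1,\lfloor\min\nolimits_nI_n/t\rfloor\big),\qquad k_n=\lfloor I_n/p\rfloor-L_n.$$

If $p=1$, these are the parameters of (i). Otherwise $p\le I_n/t$ for all $n$, so that

$$k_n\ge t-L\ge L\ge\lambda,\qquad pk_n\ge I_n-p(L+1)\ge(1-\varepsilon)I_n.$$

Since $q\ge p$, conditions (4.3) and (4.5) hold. In both cases $\min_nI_n<2tp$, whence $k_n\le2\theta t$. By (3.2), $\mu\le\prod_nJ_n^{Lk_n}$. ∎

## 5. BTD without a factor matrix of full column rank

Let $N=1$ and $K\le R$. The columns of $\mathbf C$ can no longer be found as a basis of eigenvectors when $K<R$. Instead we descend from the lifted range to the space $\sum_r\mathbf c_r\otimes\operatorname{range}\mathbf B^{(r)}$. This is the space that the horizontal slices would span if $[\mathbf A^{(1)},\dots,\mathbf A^{(R)}]$ had full column rank. Its summands are then separated with $2\times2$ minors, following Domanov and De Lathauwer [9].

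**Theorem 5.1.** *Let $1\le L_r\le L$ and $d\ge1$. Suppose that*

$$
J\ge4L+d-1,\qquad R\le d\Big\lfloor\frac I{4L}\Big\rfloor,\qquad(1-4^{-d-1})R\le K\le R.\tag{5.1}
$$

*Then a generic BTD is unique, and Algorithm 2 computes it in time $(IJK)^{O(1)}(4L)^{O(d)}$. The second condition in (5.1) holds with $d=\lceil8\rho\rceil$ whenever $RL\le\rho I$ and $I\ge4L$.*

We lift with rank bound $4L-1$, nullity $d$, and level $1$. This uses the first $J'=4L+d-1$ columns. Let $B_r\subseteq\mathbb C^{J'}$ be the range of the truncated $\mathbf B^{(r)}$. Write $\Lambda^j=\Lambda^j\mathbb C^{J'}$ and

$$
U_{r,j}=B_r\wedge\Lambda^{j-1},\qquad
\mathcal R_j=\sum_r\mathbf c_r\otimes U_{r,j}\subseteq\mathbb C^K\otimes\Lambda^j.
$$

Identify $\mathbf p_1\wedge\dots\wedge\mathbf p_d\in\Lambda^d$ with $\det(\mathbf P^T\mathbf Z)\in V$. By Cramer's rule, (3.3) gives $\mathbf m^T\mathbf w_{\mathbf P}=\mathbf m\wedge\mathbf p_2\wedge\dots\wedge\mathbf p_d$. Thus $U_r=U_{r,d}$.

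### 5.1. Auxiliary results

**Lemma 5.2.** *For $g=4^{d+1}$ generic subspaces $B_r$ of dimensions at most $L$, we have $\bigcap_rU_{r,j}=0$ for $1\le j\le d+1$.*

*Proof.* The condition is open, so one example suffices. If $B_r$ is a coordinate subspace, then $U_{r,j}$ is spanned by the basis elements of $\Lambda^j$ whose index set meets that of $B_r$. It is therefore enough to find at most $g$ subsets of $\{1,\dots,J'\}$, each of size at least $L$, such that every set of at most $d+1$ indices misses one of them.

If $J'\le2d+2$, take all subsets of size $L$; note that $J'-d-1\ge L$. Otherwise divide the indices into $2d+2$ parts of size at least $J'/(4d+4)$, and take all unions of $d+1$ parts. Each union has at least $J'/4\ge L$ elements. In both cases there are at most $2^{2d+2}=g$ subsets. ∎

Let $\Phi:\operatorname{Sym}^2(\mathbb C^K\otimes\mathbb C^{J'})\to\Lambda^2\mathbb C^K\otimes\Lambda^2$ be the linear map of $2\times2$ minors,

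$$\Phi\big((\mathbf c\otimes\mathbf b)(\mathbf c'\otimes\mathbf b')\big)=(\mathbf c\wedge\mathbf c')\otimes(\mathbf b\wedge\mathbf b').$$

**Lemma 5.3.** *Under (5.1), the following hold generically.*

(i) *The sum defining $\mathcal R_j$ is direct for $1\le j\le d$.*

(ii) *For $1\le j<d$, with the exterior product acting on the second factor,*

$$\mathcal R_j=\{u\in\mathbb C^K\otimes\Lambda^j:\ \mathbf v\wedge u\in\mathcal R_{j+1}\text{ for all }\mathbf v\in\mathbb C^{J'}\}.\tag{5.2}$$

(iii) *The kernel of $\Phi$ on $\operatorname{Sym}^2\mathcal R_1$ is $\bigoplus_r\operatorname{Sym}^2(\mathbf c_r\otimes B_r)$.*

(iv) *The sum $\sum_r\mathbf c_r\otimes\operatorname{range}\mathbf A^{(r)}$ is direct.*

*Proof.* Conditions (i) and (iv) are Zariski open. Where (i) holds, the spaces $\mathcal R_j$ have constant dimension. There (ii) and (iii) say that certain kernels are no larger than subspaces of constant dimension that they always contain. They are thus open as well, and one example suffices.

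Since $(R-K)g\le R$, we can choose $R-K$ disjoint groups of $g$ terms. Call the other terms *free*. Choose $\mathbf C$ of rank $K$ whose kernel is spanned by the indicator vectors of the groups. Then $\sum_r\mathbf c_r\otimes u_r=0$ exactly when $u_r$ is constant on each group and zero on the free terms. Take the other factors generic.

Statement (i) follows from Lemma 5.2. Statement (iv) follows because $I\ge4L$, so that any two of the ranges of the $\mathbf A^{(r)}$ intersect trivially.

*Proof of (ii).* Let $u=\sum_r\mathbf c_r\otimes u_r$ belong to the right-hand side of (5.2), and fix a group. For each $\mathbf v$ there is an $f_{\mathbf v}\in\Lambda^{j+1}$ such that

$$\mathbf v\wedge u_r-f_{\mathbf v}\in U_{r,j+1}\quad\text{for all }r\text{ in the group}.$$

By Lemma 5.2, $f_{\mathbf v}$ is unique, and hence linear in $\mathbf v$. The same lemma gives $\mathbf v\wedge f_{\mathbf v}\in\bigcap_rU_{r,j+2}=0$. By polarization, $\mathbf v\wedge f_{\mathbf w}=-\mathbf w\wedge f_{\mathbf v}$.

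Let $\iota_a$ denote contraction with the $a$th coordinate functional. For homogeneous $h$ we have

$$\iota_a(\mathbf v\wedge h)=v_ah-\mathbf v\wedge\iota_ah,\qquad\sum_a\iota_a(\mathbf e_a\wedge h)=(J'-\deg h)h.$$

Put $f=(J'-j)^{-1}\sum_a\iota_af_{\mathbf e_a}$. Then

$$
(J'-j)\,\mathbf v\wedge f=f_{\mathbf v}-\sum_a\iota_a(\mathbf v\wedge f_{\mathbf e_a})
=f_{\mathbf v}+\sum_a\iota_a(\mathbf e_a\wedge f_{\mathbf v})=(J'-j)f_{\mathbf v}.
$$

So the class of $u_r-f$ in $\Lambda^j(\mathbb C^{J'}/B_r)$ is annihilated by every $\mathbf v$. Since $j<J'-L_r$, this class is zero, that is, $u_r-f\in U_{r,j}$.

For a free term the same conclusion holds with $f=0$. Subtracting $f$ from all $u_r$ of a group does not change $u$. Hence $u\in\mathcal R_j$.

*Proof of (iii).* Because $J'\ge4L$, any four of the $B_r$ are independent. In particular, $B_r\otimes B_s\to B_r\wedge B_s$ is injective for $r\ne s$. It remains to show that

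$$\sum_{r<s}(\mathbf c_r\wedge\mathbf c_s)\otimes w_{rs}=0,\qquad w_{rs}\in B_r\wedge B_s,$$

forces every $w_{rs}$ to vanish.

Fix $r<s$. If $r$ is free, let $\xi$ be the functional that is $1$ on $\mathbf c_r$ and zero on the other columns. Otherwise choose $r'\notin\{r,s\}$ in the group of $r$, and let $\xi$ be $1$ on $\mathbf c_r$, $-1$ on $\mathbf c_{r'}$, and zero on the other columns. Define $\eta$ in the same way for $s$, with $s'$ distinct from the indices already chosen.

Applying $\xi\wedge\eta$ leaves a signed sum of $w_{rs}$ and at most three other terms, belonging to the pairs $\{r,s'\}$, $\{r',s\}$, and $\{r',s'\}$. These terms lie in independent subspaces of $\Lambda^2$. Thus $w_{rs}=0$. ∎

### 5.2. Descent procedure and uniqueness

> **Algorithm 2.** Lifting and descent for a generic BTD that satisfies (5.1).
>
> **Input:** $\mathcal X$, $L$, and $d$.
>
> **Step 1: Find $\mathcal R_1$.**
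> - Compute $\mathcal R_d$ as the range of the stack of $\Psi(\mathbf X_1),\dots,\Psi(\mathbf X_K)$.
> - Compute $\mathcal R_{d-1},\dots,\mathcal R_1$ from (5.2).
>
> **Step 2: Separate the terms.**
> - Draw two random elements $\mathbf Q_1,\mathbf Q_2$ of $\ker\Phi\cap\operatorname{Sym}^2\mathcal R_1$, viewed as maps $\mathcal R_1^*\to\mathcal R_1$.
> - Factor each eigenvector of $\mathbf Q_2\mathbf Q_1^{-1}$ as $\mathbf c\otimes\mathbf b$.
> - Group the eigenvectors with proportional $\mathbf c$ to obtain the $\mathbf c_r$ and bases of the $B_r$.
>
> **Step 3: Compute the factors.**
> - Solve (2.1), restricted to the first $J'$ columns, for the $\mathbf A^{(r)}$.
> - Solve (2.1) for the full matrices $\mathbf B^{(r)}$.
>
> **Output:** $\{\mathbf A^{(r)}\}$, $\{\mathbf B^{(r)}\}$, and $\mathbf C$.

*Proof of Theorem 5.1.* By Theorem 4.6, condition (3.4) holds generically. This condition does not involve $\mathbf C$. The stack in Step 1 equals $(\mathbf C\otimes\mathbf I)\boldsymbol\Psi$, so its range is $\mathcal R_d$. Lemma 5.3(ii) justifies the descent.

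By Lemma 5.3(i) and (iii), $\mathbf Q_1$ and $\mathbf Q_2$ are generic symmetric block diagonal matrices with respect to $\mathcal R_1=\bigoplus_r\mathbf c_r\otimes B_r$. Hence $\mathbf Q_2\mathbf Q_1^{-1}$ preserves each summand and has simple eigenvalues. Its eigenvectors form bases of the summands. The generic $\mathbf c_r$ are pairwise nonproportional, since $K\ge2$ if $R\ge2$. So the grouping is correct.

The two linear systems of Step 3 have unique solutions by Lemma 5.3(i) and (iv). All matrices have size polynomial in $IJK$ and $\max_{j\le d}\binom{J'}j\le(4L)^{O(d)}$, which gives the time bound. The last statement of the theorem follows from $\lfloor I/(4L)\rfloor\ge I/(8L)$.

*Uniqueness.* Let $\mathcal P$ be the irreducible variety of $R$-tuples of terms with ranks at most $L_1,\dots,L_R$, and let $\sigma$ map a tuple to its sum. We have shown that on a dense open set $\Omega\subseteq\mathcal P$ the sum determines the terms up to order. Hence $\dim\sigma(\mathcal P)=\dim\mathcal P$, while $\sigma(\mathcal P\setminus\Omega)$ has smaller dimension. Every decomposition of a generic tensor in $\sigma(\mathcal P)$ therefore lies in $\Omega$, and all of them have the same terms. ∎

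## 6. Examples

The following sizes are evaluated from (3.2) and (4.5); they are not the results of simulations. The working condition of the SD method [14, eq. (5.26)] asks for full column rank of a matrix with $\sum_n\binom{I_n}{L+1}\binom{J_n}{L+1}$ rows and $\binom{R+L}{L+1}-R$ columns.

**Case 1.** Let $N=1$, $I=J=40$, $L=9$, and $R=16\le K$. The total rank is $144$. The SD matrix has about $7\cdot10^{17}$ rows and $3.3\cdot10^6$ columns. With $k=1$ and $d=4$ we have $q=4$ and $\mu=715$, and the lifted matrix has size $11440\times11440$. The same parameters cover all choices of ranks $L_r\in\{1,\dots,9\}$.

**Case 2.** Let $N=2$, $I_n=J_n=4$, $L_{r,n}=2$, and $R\le K$. The SD matrix has $32$ rows, so its working condition forces $R\le5$. With $k_n=d_n=2$ we have $\mu=400$, and Algorithm 1 reaches $R=R_{\rm u}=8$ with a matrix of size $3200\times3200$. Neither tensor has a unique BTD on its own when $R\ge6$.

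## 7. Conclusion

For a single generic tensor in the range of Corollary 4.7, the exponent in the cost of an algebraic BTD can be bounded in terms of the overcompleteness alone, however large the blocks are. Theorem 5.1 extends this to tensors for which all three factor matrices are overcomplete by constant factors. When the common factor has full column rank, the same lifting reaches the bound $R_{\rm u}$ for coupled tensors under the assumptions of Corollary 4.8. For equal ranks it computes every such decomposition that is unique and regular.

Several questions remain open. The dimension $\mu$ is exponential in the number of coupled tensors, so the SD method remains preferable for many small tensors. We have not proved a polynomial cost at $R=R_{\rm u}$ itself, or when $L$ and $\rho$ both grow. The constant $4^{-d-1}$ in (5.1) has not been optimized, and the sensitivity of the algorithms to noise has not been analyzed.
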